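# Growth Types of Rank-Shatter Coefficients and Low-Noise Minimax Rates for the Area Under the ROC Curve

Claude

*Autonomous unpublished manuscript*

## Abstract

Agarwal et al. (2005) introduced the bipartite rank-shatter coefficients $r(\mathcal F,m,n)$ to study the area under the ROC curve (AUC). They asked for which function classes these coefficients can be characterized, and suggested that they suit ranking better than complexity measures borrowed from classification.

We determine $\ln(1+r(\mathcal F,m,n))$, up to constant factors depending on $\mathcal F$, for every class whose level sets have finite VC dimension. For $2\le m\le n$, exactly six orders of growth occur:
$$1,\qquad \ln m,\qquad \ln n,\qquad m,\qquad m+\ln n,\qquad m\ln(2n/m).$$
Every other class has order $n$ or $n\ln m$, provided $m\le n^{1-\gamma}$ for a fixed $\gamma>0$.

We then relate these growth types to learning rates. We assume that some member of the class orders instances exactly as the conditional label probability does, and that a low-noise condition holds. For a class without ties that induces at least two orders, the minimax excess AUC from $M$ examples has order $1/M$ (up to a logarithm) in the first three types and order $M^{-2/3}$ in the next three. In the last two types it is bounded away from zero. Two classes with identical level sets can have different exponents, so the rate for ranking is not determined by the associated class of classifiers.

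**Keywords:** Bipartite Ranking, Area Under the ROC Curve, Rank-Shatter Coefficients, Sauer's Lemma, Minimax Rates.

## 1. Introduction

In bipartite ranking, a learner sees instances labeled positive or negative. It must produce a function $f:\mathcal X\to\mathbb R$ that tends to score positives above negatives. Success is measured by the AUC, the probability that a random positive outscores a random negative.

Every ranking function yields classifiers by thresholding, so every class of ranking functions has an associated class of classifiers. Does this associated class determine how hard the ranking problem is, or does ranking need a complexity measure of its own?

### 1.1 Complexity of Classes of Classification Functions

For classification, counting and learning fit together closely. The number of labelings that a class induces on $N$ points either equals $2^N$ for all $N$ or is bounded by a polynomial (Vapnik and Chervonenkis, 1971; Sauer, 1972). In the first case distribution-free learning is impossible. In the second, suppose that the class contains the Bayes classifier and the label noise is bounded away from $1/2$. Then the excess error from $M$ examples is $O(\ln M/M)$ (Massart and Nédélec, 2006). Thus two kinds of growth correspond to two kinds of statistical behaviour.

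### 1.2 Complexity of Classes of Ranking Functions

Freund et al. (2003) bounded the generalization error of ranking functions through their thresholded classifiers. Agarwal et al. (2005) instead counted the patterns of comparisons between $m$ positive and $n$ negative instances, which gives the bipartite rank-shatter coefficient $r(\mathcal F,m,n)$. They computed it for linear functions on the real line and bounded it for polynomials. Their main open question was which other classes admit a characterization. Agarwal and Roth (2005) then gave a sufficient condition for learnability in terms of these coefficients, and a separate necessary condition.

A small example shows what is at stake. Let $\mathcal X=\{1,2,\ldots\}$. For a set $J$ of positive integers, let $f_J$ be the identity function with the values $2i-1$ and $2i$ exchanged for each $i\in J$. Put
$$\mathcal F_{\rm one}=\{f_J:|J|\le1\},\qquad \mathcal F_{\rm all}=\{f_J: J\text{ arbitrary}\}.\tag{1}$$
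A threshold can split only one exchanged pair, so the two classes have exactly the same thresholded classifiers. Yet $r(\mathcal F,n,n)$ is polynomial in $n$ for the first class and exponential for the second. We will show that, in a well-specified low-noise model, the first can be learned at rate $O(\ln M/M)$, while no learner beats $M^{-2/3}$ for the second.

Our two main theorems extend this example to general classes. Section 2 gives the definitions. Section 3 proves a Sauer-type bound for rank matrices and shows that there are six growth types when the thresholded classifiers have finite VC dimension. Two more types cover the remaining classes in the range $m\le n^{1-\gamma}$. Section 4 shows that, in the model just mentioned, the growth type of a nontrivial class without ties determines its minimax exponent, which is $1$, $2/3$ or $0$. Section 5 lists what remains open.

## 2. Cuts, Pairs and Rows

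Throughout, $\mathcal F$ is a nonempty class of real-valued functions on $\mathcal X$. Each $f\in\mathcal F$ induces an *order* on $\mathcal X$, in which ties are allowed. We call $\mathcal F$ *tie-free* if all its members are injective. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise. We make the usual assumption that the suprema and selections below are measurable.

**Definition 1 (Agarwal et al., 2005)** *For $\underline x\in\mathcal X^m$ and $\underline x'\in\mathcal X^n$, the* rank matrix *$\mathbf B_f(\underline x,\underline x')$ has $(i,j)$ entry $1$, $\frac12$ or $0$ according as $f(x_i)$ is greater than, equal to or less than $f(x'_j)$. The* bipartite rank-shatter coefficient *is*
$$r(\mathcal F,m,n)=\max_{\underline x,\underline x'}\big|\{\mathbf B_f(\underline x,\underline x'):f\in\mathcal F\}\big|.$$

The coefficient is symmetric in $m$ and $n$ and nondecreasing in each, so we may assume $m\le n$. Taking $\underline x=\underline x'$ shows that $\mathcal F$ induces at most $r(\mathcal F,M,M)$ orders on any $M$ points.

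**Definition 2 (Cut and pair dimensions)** *The* cuts *of $\mathcal F$ are $\emptyset$, $\mathcal X$, and the sets $\{f>t\}$ and $\{f\ge t\}$ for $f\in\mathcal F$ and $t\in\mathbb R$. The* cut dimension *$d(\mathcal F)$ is their VC dimension. The* pair dimension *$p(\mathcal F)$ is the VC dimension of the sets $\{(x,x'):f(x)>f(x')\}$, $f\in\mathcal F$.*

Let $V$ be a set of vectors. A *$(k,L)$-box* in $V$ consists of $k$ distinct coordinates and $L$ symbols for each, such that all $L^k$ combinations of these symbols occur on those coordinates. In the next definition, a rank matrix is viewed as a vector whose symbols are its rows.

**Definition 3 (Row conditions)**

1. *$\mathcal F$ has* bounded rows *if $\sup_n r(\mathcal F,1,n)<\infty$.*
2. *$\mathcal F$ has* large boxes *if, for all $k$ and $L$, some set $\{\mathbf B_f(\underline x,\underline x'):f\in\mathcal F\}$ contains a $(k,L)$-box.*
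3. *$\mathcal F$ is* universal *if, for all $t$ and $s$, there are instances $z_1,\ldots,z_t,x'_1,\ldots,x'_s$ with the following property. For every $a\in\{1,\ldots,t\}^s$, some $f\in\mathcal F$ satisfies $f(z_1)<\cdots<f(z_t)$ and $|\{i:f(z_i)\le f(x'_j)\}|=a_j$ for all $j$.*

We use two classical facts repeatedly.

- **Sauer's lemma.** A family of VC dimension at most $d$ has at most $\Phi_d(N)=\sum_{i\le d}\binom Ni$ traces on $N$ points. Moreover $\Phi_d(N)\le(N+1)^d$, and $\Phi_d(N)\le(eN/d)^d$ when $1\le d\le N$.
- **Bondy's observation (1972).** Any $L$ distinct functions remain distinct on some set of at most $L-1$ points. Indeed, one can keep adding a point that separates two functions not yet separated.

## 3. Growth of the Rank-Shatter Coefficients

We first find the worst-case growth for a given cut dimension, and then treat individual classes.

### 3.1 A Sauer-Type Bound for Rank Matrices

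For $a,b>0$, put
$$\Psi(a,b)=\min(a,b)\,\ln\Big(1+\frac{\max(a,b)}{\min(a,b)}\Big).$$
This function is nondecreasing in each argument and satisfies $\Psi(\lambda a,\lambda b)=\lambda\Psi(a,b)$. For integers, $\Psi(a,b)\le\ln\binom{a+b}{a}$.

**Lemma 4** *Let $\mathcal C$ be a family of subsets of an $N$-point set, with VC dimension at most $d$, where $d\ge1$. The number of sequences $U_1\subseteq\cdots\subseteq U_k$ in $\mathcal C$ is at most $\exp(C\Psi(N,dk))$.*

**Proof** If $d>N$, the trivial bound $(k+1)^N$ suffices. Assume $d\le N$. Choose $J$ with $k<2^J\le2k$, and repeat the last set until the sequence has length $2^J-1$.

Reveal the sets by bisection. In round $j=0,\ldots,J-1$, reveal those whose indices are odd multiples of $2^{J-1-j}$. The sets already known divide the ground set into $2^j$ blocks, of sizes $N_1,\ldots,N_{2^j}$. Each new set is determined by its trace on one block, and different new sets use different blocks. The number of possibilities in round $j$ is therefore at most
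$$\prod_i\Phi_d(N_i)\le\Phi_{2^jd}(N).$$

Put $D=2^Jd$. If $D\le N$, the logarithm of the total count is at most
$$\sum_{i=1}^J2^{-i}D\ln\frac{eN2^i}{D}\le D\ln\frac{4eN}{D}.$$
If $D>N$, choose $j_0$ so that $D_0=2^{j_0}d$ lies in $(N/2,N]$. The rounds before $j_0$ contribute at most $D_0\ln(4eN/D_0)\le N\ln(4e)$. Each remaining round contributes at most $N\ln2$, so the total is at most $N\ln(8eD/N)$.

In both cases the bound is at most $5\Psi(N,D)\le10\Psi(N,dk)$. ■

**Theorem 5** *If $d(\mathcal F)\le d$ and $m\le n$, then*
$$\ln r(\mathcal F,m,n)\le C\,\Psi(n,dm).$$
*Conversely, whenever $m\le n$ and $2\le d\le n$, some tie-free class of cut dimension at most $d$ has $\ln r(\mathcal F,m,n)\ge\frac12\Psi(n,dm)$.*

**Proof** Restrict the $2m$ cuts $\{f\ge f(x_i)\}$ and $\{f>f(x_i)\}$ to the at most $2n$ instances, and sort them by inclusion. This sequence determines the rank matrix. Indeed, $f(x_i)>f(x'_j)$ exactly when one of these cuts contains $x_i$ but not $x'_j$, and the opposite inequality is detected in the same way. Lemma 4 gives the upper bound.

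For the lower bound, take one chain of $m$ instances and $d-1$ chains of $q=\lfloor n/(d-1)\rfloor$ instances each. Let $\mathcal F$ consist of the injective functions that increase along every chain. Two points of the same chain cannot be shattered by cuts, so $d(\mathcal F)\le d$.

Use the first chain as the rows and the others as the columns. Each column chain can be interleaved with the row chain independently of the rest. Hence
$$\ln r(\mathcal F,m,n)\ge(d-1)\ln\binom{q+m}{m}\ge\Psi\big((d-1)q,(d-1)m\big)\ge\tfrac12\Psi(n,dm).\qquad■$$

In particular, $r(\mathcal F,n,n)\le(d+1)^{Cn}$. Finite cut dimension therefore rules out superexponential growth on the diagonal.

### 3.2 The Growth Types

We need a form of Sauer's lemma for boxes, which appears in Daniely et al. (2015) and Charikar and Pabbaraju (2023). We include the short proof.

**Lemma 6** *Let $V$ be a set of vectors with $N$ coordinates, each taking at most $K$ values. If $V$ contains no $(k,L)$-box, then*
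$$|V|\le L^N\sum_{i<k}\binom NiK^{Li}\le L^N(1+NK^L)^k.$$

**Proof** Use induction on $N$, with the convention that only the empty set contains no $(0,L)$-box. The cases $N=0$ and $k=0$ are immediate.

Let $V'$ be the projection of $V$ onto the first $N-1$ coordinates. For each $L$-set $\Sigma$ of symbols in the last coordinate, let $V_\Sigma\subseteq V'$ consist of the vectors that can be extended by every symbol of $\Sigma$. Since $s\le L+\binom sL$ for all $s$,
$$|V|\le L|V'|+\sum_\Sigma|V_\Sigma|.$$
The set $V'$ has no $(k,L)$-box. Each of the at most $K^L$ sets $V_\Sigma$ has no $(k-1,L)$-box. The induction hypothesis and Pascal's identity finish the proof. ■

We can now state our first main theorem.

**Theorem 7** *Every class $\mathcal F$ belongs to exactly one type in Table 1. Let $G(m,n)$ be the order of growth listed for that type. For types I–VI there are constants $c,C>0$, depending on $\mathcal F$, such that*
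$$c\,G(m,n)\le\ln\big(1+r(\mathcal F,m,n)\big)\le C\,G(m,n)\qquad\text{for all }2\le m\le n.$$
*The same holds for type VIII. For type VII it holds when $2\le m\le n^{1-\gamma}$, for any fixed $\gamma\in(0,1)$, with $C$ depending also on $\gamma$.*

**Table 1:** The growth types. Here $d=d(\mathcal F)$ and $p=p(\mathcal F)$.

| Type | Cut dimension | Further conditions | $G(m,n)$ |
|---|---|---|---|
| I | $d<\infty$ | finitely many orders | $1$ |
| II | $d<\infty$ | infinitely many orders, $p<\infty$, bounded rows | $\ln m$ |
| III | $d<\infty$ | $p<\infty$, unbounded rows | $\ln n$ |
| IV | $d<\infty$ | $p=\infty$, bounded rows | $m$ |
| V | $d<\infty$ | $p=\infty$, unbounded rows, no large boxes | $m+\ln n$ |
| VI | $d<\infty$ | large boxes | $m\ln(2n/m)$ |
| VII | $d=\infty$ | not universal | $n$ |
| VIII | $d=\infty$ | universal | $n\ln m$ |

**Proof** Write $r=r(\mathcal F,m,n)$. We begin with six lower bounds.

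(a) *If $\mathcal F$ induces infinitely many orders, then $r\ge m+1$.* By Bondy's observation, $m+1$ distinct orders are distinguished by $m$ pairs. Use the first members of these pairs as rows and the second members as columns.

(b) *If the rows are unbounded, then $r\ge n+1$.* Some instance has $n+1$ different rows, and $n$ columns suffice to distinguish them.

(c) *If $p=\infty$, then $r\ge2^m$.* Place $m$ shattered pairs on the diagonal.

(d) *If $\mathcal F$ has large boxes, then $r\ge(2n/m)^{m/2}$.* Take an $(m,L)$-box with $L=\lfloor n/m\rfloor+1$. For each of its $m$ coordinates, keep at most $L-1$ columns that distinguish the $L$ possible rows. At most $n$ columns are kept, so $r\ge L^m$. Finally $L^2\ge2n/m$, because $L\ge2$ and $L\ge n/m$.

(e) *If $d=\infty$, then $r\ge(2^n-1)/n$.* Use as columns $n$ points shattered by cuts. For each nonempty subset $T$, some $f$ puts $T$ strictly above the other columns. If $z$ is a lowest point of $T$, the row of $z$ determines $T$. One point $z$ serves for at least $(2^n-1)/n$ subsets.

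(f) *If $\mathcal F$ is universal, then $r\ge m^n$.* Take $t=m$ and $s=n$ in Definition 3.

We next prove the upper bounds.

(g) *If $p<\infty$, then $r\le(2mn+1)^p$.* A rank matrix is determined by the truth of $f(x)>f(x')$ on $2mn$ ordered pairs. Apply Sauer's lemma.

(h) *If $\sup_{n'}r(\mathcal F,1,n')\le K$, then $r\le K^m$. If also $p<\infty$, then $r\le(2mK+1)^p$.* The first claim is immediate. For the second, each row is determined by at most $K-1$ fixed entries. The matrix is therefore determined by fewer than $mK$ entries, and we argue as in (g).

(i) *If $d<\infty$ and $\mathcal F$ has no large boxes, then $\ln r=O(m+\ln n)$.* A row is determined by two cuts, so it takes at most $K=(n+1)^{2d}$ values. Apply Lemma 6 with $N=m$ and a fixed pair $(k,L)$ for which no box occurs.

(j) *If $d<\infty$, then $\ln r=O(m\ln(2n/m))$.* This follows from Theorem 5, since $\Psi(n,dm)\le d\,\Psi(n,m)$.

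(k) *Always $r\le m^m(2m+1)^n$.* There are at most $m^m$ orders on the row instances. Each column instance then has at most $2m+1$ positions relative to them.

(l) *If $\mathcal F$ is not universal and $m\le n^{1-\gamma}$, then $\ln r=O(n)$.* This is proved in Appendix A.

Large boxes imply unbounded rows, and by (d) and (g) they imply $p=\infty$. A class inducing finitely many orders has bounded rows and $p<\infty$. The types are therefore exclusive and exhaustive.

Type I is immediate. Types II, III and IV follow from (a, h), (b, g) and (c, h), respectively. Type V follows from (b, c, i), type VI from (d, j), type VII from (e, l), and type VIII from (f, k). ■

### 3.3 Examples

All eight types occur. A single function has type I. The classes $\mathcal F_{\rm one}$ and $\mathcal F_{\rm all}$ of Eq. (1) have types II and IV.

For type III, keep the positive integers in their natural order and let one extra instance be inserted anywhere among them. For type V, place a copy of this class above a copy of $\mathcal F_{\rm all}$, with the two parts varying independently. Only the extra instance has more than two possible rows, so there is no $(2,3)$-box. For type VI, stack infinitely many independently varying copies of the type III example.

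The examples of types II–VI are tie-free. In each of them, every cut differs in at most one point from an upper set of a fixed linear order, so the cut dimension is finite.

On an infinite set, the $\{0,1\}$-valued functions have type VII and the class of all functions has type VIII. The former satisfies $r(\mathcal F,n,n)\le4^n$. Exponential growth on the diagonal thus occurs with both finite and infinite cut dimension, and the two arguments of $r$ must be allowed to differ.

### 3.4 Comparison with Earlier Counting Results

Theorem 22 of Agarwal et al. (2005) bounds $r(\mathcal F,m,n)$ by the number of sign patterns on $mn$ unrelated pairs. For types IV–VI that bound is at least $2^{mn}$, whereas Theorem 5 gives $2^{O(m\ln(2n/m))}$.

Their uniform convergence bound has width
$$\sqrt{\frac{8(m+n)\big(\ln r(\mathcal F,2m,2n)+\ln(4/\delta)\big)}{mn}}.$$
For types I–III this tends to zero as $m=n\to\infty$. For every other type, $p=\infty$, and (c) shows that the width exceeds $1$ for all $m,n$. Uniform convergence nevertheless holds for types IV–VI, by the bound of Freund et al. (2003).

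Raz (2000) proved an exponential bound for sets of permutations in which no three points appear in all orders. Cibulka and Kynčl (2012) showed that with four or more points, the maximum becomes superexponential by factors involving the inverse Ackermann function. Their conditions allow infinite cut dimension. Their result suggests that some restriction on $m$ is needed for type VII.

## 4. Minimax Rates for the AUC

Let $\mathcal D$ be a distribution on $\mathcal X\times\{-1,+1\}$ with instance marginal $\mu$. Write
$$\eta(x)=\mathbf P\{Y=+1\mid X=x\},\qquad\rho=\mathbf P\{Y=+1\}.$$
Let $A(g)$ be the probability that $g$ scores a random positive above an independent random negative, with ties counted as one half. The function $\eta$ maximizes $A$.

**Definition 8 (Regular distribution)** *Let $\kappa\ge1$. The distribution $\mathcal D$ is* $\kappa$-regular for $\mathcal F$ *if there is a set $\mathcal X_0$ with $\mu(\mathcal X_0)=1$ such that:*

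1. *some $f^*\in\mathcal F$ induces the same order as $\eta$ on $\mathcal X_0$, including ties;*
2. *$\mu\{x':0<|\eta(x')-\eta(x)|\le t\}\le\kappa t$ for all $x\in\mathcal X_0$ and $t>0$.*

The first condition says that $\eta$ is an unknown strictly increasing transform of a member of $\mathcal F$. The second holds whenever $\eta(X)$ has a density bounded by $\kappa/2$, which is the low-noise assumption of Clémençon et al. (2008). Our version also permits atoms, so it is meaningful on every instance space.

Define the *minimax excess AUC* by
$$\mathcal R(\mathcal F,\kappa,M)=\inf_{\text{learners}}\ \sup_{\mathcal D}\ \mathbf E_{S\sim\mathcal D^M}\big\{A(\eta)-A(g_S)\big\}.$$
The supremum is over $\kappa$-regular distributions with $\rho\in[\frac14,\frac34]$. Learners may be randomized, and their output $g_S$ need not belong to $\mathcal F$. Call $\mathcal F$ *nontrivial* if two of its members order some pair strictly in opposite ways.

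Our second main theorem reads the rate from the growth type.

**Theorem 9** *Let $\mathcal F$ be nontrivial and let $\kappa\ge8$. There are constants $c,C>0$, depending on $\mathcal F$ and $\kappa$, such that the following hold for all $M\ge2$.*

1. *If $\mathcal F$ has type I, II or III, then*
$$\frac cM\le\mathcal R(\mathcal F,\kappa,M)\le\frac{C\ln M}{M}.$$
*For type I the logarithm can be omitted.*
2. *If $\mathcal F$ has type IV, V or VI, then $\mathcal R(\mathcal F,\kappa,M)\le CM^{-2/3}$. If in addition $\mathcal F$ is tie-free, then*
$$\mathcal R(\mathcal F,\kappa,M)\ge cM^{-2/3}.$$
3. *If $\mathcal F$ has type VII or VIII, then $\mathcal R(\mathcal F,\kappa,M)\ge2^{-10}$.*

*The upper bounds are attained by learners that output members of $\mathcal F$.*

In the proof we work with
$$\mathcal E(g)=\mathbf E\big\{(\eta(X)-\eta(X'))_+\,\mathbf I_{\{g(X)\le g(X')\}}\big\},$$
where $X,X'\sim\mu$ are independent. To relate this to the AUC, let $b_g(x,x')\in\{0,\frac12,1\}$ be the rank matrix entry of $g$. Then
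$$\rho(1-\rho)A(g)=\mathbf E\{\eta(X)(1-\eta(X'))\,b_g(X,X')\}.$$
Since $b_\eta-b_g$ is antisymmetric,
$$\rho(1-\rho)\big(A(\eta)-A(g)\big)=\mathbf E\{(\eta(X)-\eta(X'))_+(1-b_g(X,X'))\}.$$
The right side lies between $\mathcal E(g)/2$ and $\mathcal E(g)$. Hence
$$2\,\mathcal E(g)\le A(\eta)-A(g)\le\frac{\mathcal E(g)}{\rho(1-\rho)}.\tag{2}$$

### 4.1 Upper Bounds

The first bound is stated directly in terms of the rank-shatter coefficients.

**Theorem 10** *For every class $\mathcal F$ there is a learner with output $\hat f\in\mathcal F$ such that, for every $\kappa$-regular distribution and every $M\ge2$,*
$$\mathbf E\,\mathcal E(\hat f)\le C\kappa\,\frac{\ln\big(2r(\mathcal F,M,M)\big)}{M}.$$

The learner tests each candidate on the pairs where a competitor contradicts it, and returns the candidate against which the evidence is weakest. It does not need to know $\kappa$. The proof is in Appendix B. With Theorem 7 and Eq. (2), this gives the upper bounds in part 1 of Theorem 9.

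For types IV–VI the bound of Theorem 10 does not tend to zero, and we estimate $\eta$ instead. Let
$$\mathcal G=\{u\circ f:\ f\in\mathcal F,\ u:\mathbb R\to[0,1]\text{ nondecreasing}\}.$$
Every set $\{g>t\}$ with $g\in\mathcal G$ is a cut of $\mathcal F$. For a regular distribution, $\eta$ agrees on $\mathcal X_0$ with a member of $\mathcal G$.

The next estimate can also be derived from the entropy theorem of Rudelson and Vershynin (2006). The bisection used in Lemma 4 gives a short direct proof.

**Lemma 11** *Let $d=d(\mathcal F)<\infty$, let $\nu$ be a finitely supported probability measure, and let $\epsilon>0$. Every nonempty subset of $\mathcal G$ contains an $\epsilon$-net of itself in $L_2(\nu)$ of size at most $\exp(Cd/\epsilon)$.*

**Proof** We may assume $\epsilon<1$. By Haussler (1995), under any probability measure a family of VC dimension $d\ge1$ has a $\theta$-net, for the measure of symmetric difference, of size at most $e(d+1)(2e/\theta)^d\le(30/\theta)^d$.

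Fix $J$ and put $\theta_j=8^{j-J}$. Given $g\in\mathcal G$, we route the support of $\nu$ down the binary tree of dyadic subintervals of $[0,1]$. Suppose that a nonempty set $U$ reaches a node of depth $j<J$ with midpoint $t$. Approximate $U\cap\{g>t\}$ by a member of a fixed $\theta_j$-net of the cuts under $\nu(\cdot\mid U)$. Send that member's points in $U$ to the upper child and the rest of $U$ to the lower child. Let $\tilde g(x)$ be the midpoint of the interval that $x$ reaches at depth $J$.

The mass misrouted at depth $j$ is at most $\theta_j$. A point first misrouted at depth $j$ has error at most $2^{-j}$, and a point never misrouted has error at most $2^{-J}$. Thus
$$\|g-\tilde g\|_{L_2(\nu)}^2\le4^{-J}+\sum_{j<J}4^{-j}\theta_j\le2\cdot4^{-J}.$$
The logarithm of the number of possible functions $\tilde g$ is at most
$$\sum_{j<J}2^jd\ln(30\cdot8^{J-j})\le Cd\,2^J.$$
Take the least $J$ with $\sqrt2\cdot2^{-J}\le\epsilon/2$. For each $\tilde g$ arising from the given subset, keep one member of the subset that produces it. ■

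**Theorem 12** *If $d=d(\mathcal F)<\infty$, there is a learner with output $\hat f\in\mathcal F$ such that, for every $\kappa$-regular distribution,*
$$\mathbf E\,\mathcal E(\hat f)\le C\kappa\,(d/M)^{2/3}.$$

The proof, by least squares over the net of Lemma 11, is also in Appendix B. It gives the upper bound in part 2 of Theorem 9.

### 4.2 Lower Bounds

The main difficulty is that infinite pair dimension tells us how the functions behave on certain pairs, but says nothing about their other comparisons. We cannot prescribe a convenient family of hard distributions. Instead we let each function generate its own distribution, and use Lemma 11 to limit what the uncontrolled comparisons can reveal.

Let $\mu$ be uniform on a finite set. For $f\in\mathcal F$, define
$$Q_f(x)=\mu\{f<f(x)\}+\tfrac12\mu\{f=f(x)\},\qquad \eta_f=\tfrac14+\tfrac12Q_f.$$
Let $\mathcal D_f$ have marginal $\mu$ and conditional probability $\eta_f$. Then $\eta_f\in\mathcal G$, $\rho=\frac12$, and $\eta_f$ orders the support as $f$ does.

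The set $\{x':0<Q_f(x')-Q_f(x)\le s\}$ has mass at most $2s$. This is because, at its highest point in the support, $Q_f$ exceeds $Q_f(x)$ by at least half the mass of the set. The same bound holds below $x$. Hence $\mathcal D_f$ is $8$-regular for $\mathcal F$.

**Proof of the lower bound in Theorem 9, part 2** Let $d=d(\mathcal F)$. Since $p(\mathcal F)=\infty$, for any $k$ there are shattered pairs $(x_1,x'_1),\ldots,(x_k,x'_k)$. These are distinct as unordered pairs. For $a\in\{0,1\}^k$, choose $f_a\in\mathcal F$ with $f_a(x_i)>f_a(x'_i)$ exactly when $a_i=1$. As $\mathcal F$ is tie-free, the opposite strict inequality holds when $a_i=0$.

Let $\mu$ be uniform on the $N\le2k$ points involved. Draw $a$ uniformly, and then draw $S\sim\mathcal D_{f_a}^M$.

*Step 1. The information in the sample.* By Lemma 11, the family $\{\eta_{f_a}\}$ contains an $\epsilon$-net in $L_2(\mu)$ of size at most $e^{Cd/\epsilon}$. For Bernoulli parameters in $[\frac14,\frac34]$, the Kullback–Leibler divergence is at most six times the squared difference.

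The mutual information $I(a;S)$ is at most the average divergence of $\mathcal D_{f_a}^M$ from any fixed law. Following Yang and Barron (1999), take that law to be the uniform mixture of the product distributions indexed by the net. This gives
$$I(a;S)\le\frac{Cd}{\epsilon}+6M\epsilon^2.$$
With $\epsilon=(d/M)^{1/3}$, the right side is at most $C_1d^{2/3}M^{1/3}$ for an absolute constant $C_1$. This bound does not depend on $k$. Set $k=\lceil10C_1d^{2/3}M^{1/3}\rceil$, so that $I(a;S)\le k/10$.

*Step 2. Many pairs are ordered wrongly.* Given the learner's output $g$, put $\hat a_i=\mathbf I_{\{g(x_i)>g(x'_i)\}}$. Let $\beta$ be the average over $i$ of $\mathbf P\{\hat a_i\ne a_i\}$. The bits $a_i$ are independent, so Fano's inequality gives
$$I(a;S)\ge k\big(\ln2-H(\beta)\big),$$
where $H$ is the binary entropy in nats. Since $\ln2-H(\frac14)>\frac1{10}$, we have $\beta\ge\frac14$.

*Step 3. The cost of these errors.* Distinct points of the support have values of $\eta_{f_a}$ at least $1/(2N)$ apart. Each wrong bit therefore contributes at least $1/(2N^3)$ to $\mathcal E(g)$, and different bits concern different pairs. Hence
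$$\mathbf E\,\mathcal E(g)\ge\frac k4\cdot\frac1{16k^3}=\frac1{64k^2}\ge c\,d^{-4/3}M^{-2/3}.$$
Eq. (2) completes the proof. ■

The absence of ties was used only to order the shattered pairs strictly in both directions.

**Proof of Theorem 9, part 3** Let $\mu$ be uniform on $N$ points shattered by cuts. Choose a uniformly random subset $T$ of these points. Let $f_T\in\mathcal F$ put $T$ strictly above the rest, and sample from $\mathcal D_{f_T}$.

Condition on the training instances and the learner's internal randomness, both of which are independent of $T$. As the labels vary, the learner has at most $2^M$ possible outputs. Each output has at most $N+1$ cuts on the support, counting the empty and full sets. By Hoeffding's inequality, a fixed set is within $\mu$-distance $\frac14$ of $T$ with probability at most $e^{-N/8}$. So, with probability tending to one as $N\to\infty$, every cut of the output $g$ differs from $T$ on mass greater than $\frac14$.

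On this event $\mu(T)>\frac14$. Let $t$ be the least value for which $U=T\cap\{g\le t\}$ has mass at least $\frac18$. Then $\mu(T\cap\{g<t\})<\frac18$, so $V=\{g\ge t\}\setminus T$ has mass greater than $\frac18$. Every pair in $U\times V$ contributes to $\mathcal E(g)$.

The average of $Q_{f_T}$ over $U$ is at least $1-\mu(T)+\mu(U)/2$, while $Q_{f_T}\le1-\mu(T)$ on $V$. The average gap in $\eta_{f_T}$ over $U\times V$ is therefore at least $\frac1{32}$. This gives $\mathcal E(g)\ge2^{-11}$. Apply Eq. (2) and let $N\to\infty$. ■

**Proof of the lower bound in Theorem 9, part 1** Take instances $x,x'$ that $\mathcal F$ orders strictly in both ways. Put mass $1/(2M)$ on $x'$ and the rest on $x$. Let $\eta(x)=\frac12$ and $\eta(x')=\frac12\pm\frac14$. Both distributions are $4$-regular and have $\rho\in[\frac14,\frac34]$.

With probability at least $\frac12$ the sample misses $x'$, and it then has the same law under both distributions. For every $g$, the two values of $\mathcal E(g)$ sum to at least $\mu(x)\mu(x')/4\ge1/(16M)$. One of the two distributions therefore has $\mathbf E\,\mathcal E(g_S)\ge1/(64M)$. ■

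### 4.3 Comparison with Bounds from Classification and Statistics

The bound of Freund et al. (2003), in the general form given by Agarwal et al. (2005, Theorem 27), depends on $\mathcal F$ only through the functions $x\mapsto\operatorname{sign}(f(x)-f(z))$. The classes $\mathcal F_{\rm one}$ and $\mathcal F_{\rm all}$ give exactly the same set of such functions. By Theorem 9, for fixed $\kappa\ge8$,
$$\mathcal R(\mathcal F_{\rm one},\kappa,M)=O(\ln M/M),\qquad \mathcal R(\mathcal F_{\rm all},\kappa,M)=\Theta(M^{-2/3}).$$
Thus no quantity computed from the thresholded classifiers can determine the minimax exponent in this model. For nontrivial tie-free classes, the rank-shatter coefficients do determine it.

The closest statistical result is due to Clémençon et al. (2008). For finite pair dimension and bounded density of $\eta(X)$, they obtain rates with exponent arbitrarily close to $1$. Theorem 10 reaches exponent $1$, up to a logarithm, in the well-specified case, and it permits atoms. Clémençon and Robbiano (2011) give minimax rates under smoothness assumptions, and our proof of Theorem 12 uses their approach of bounding ranking loss by regression error. The main new point in Theorem 9 is the gap: *every* tie-free class outside the polynomial types has minimax excess AUC of order at least $M^{-2/3}$.

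## 5. Conclusion and Open Questions

For every class of finite cut dimension, we have characterized the bipartite rank-shatter coefficients up to constant factors in the exponent. For regular distributions and nontrivial tie-free classes, their growth also determines the minimax exponent of the excess AUC. This gives a precise sense in which they capture something about ranking that the thresholded classifiers miss.

Several questions remain. First, our estimate for type VII does not cover $m$ close to $n$. Second, the constants in Theorem 7 depend on the class, so the theorem does not give exact polynomial degrees or exponential bases. Third, a logarithmic gap remains in the rates for types II and III.

Finally, we have not classified the rates of classes with ties in types IV–VI. Here exponential growth alone cannot force a lower bound. If each pair $(2i-1,2i)$ may be either tied or left in its natural order, the class has type IV, yet the natural order is optimal for every regular distribution. Which exponents can occur when ties are allowed?

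## Appendix A. Proof of Bound (l) in Theorem 7

Fix $t$ and $s$ for which the condition defining universality fails. Choose a positive integer $h$ with $(1-\gamma)(1+t/h)<1$, and put
$$L=2t^h+1,\qquad b=\lceil m^{1/h}\rceil\ge2,\qquad k=s\,b^{h+t}.$$

Fix $\underline x$ and $\underline x'$, and consider the functions in $\mathcal F$ that induce one given order on $\underline x$. This order has $\ell\le m$ levels. Each column instance has one of $2\ell+1$ *positions*: it is tied with a level, or it lies in one of the $\ell+1$ gaps. The vector of positions determines the rank matrix. We claim that the set of these vectors contains no $(k,L)$-box.

Suppose it does. Define the *index* of a position as the number of levels at or below it. Index $0$ has one position, and every other index has two. Each column of the box therefore has at least $t^h$ distinct positive indices among its $L$ positions.

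Identify $1,\ldots,b^h$, in order, with the leaves of a complete $b$-ary tree of depth $h$. For any set of $t^h$ leaves, some node has at least $t$ children with a leaf of the set below them. Otherwise the set would have at most $(t-1)^h$ elements. Choose such a node and $t$ such children for each column of the box. There are at most $b^{h+t}$ possible choices, so $s$ columns share one.

For $i=1,\ldots,t$, let $z_i$ be a row instance whose level is the smallest leaf below the $i$-th chosen child. This level exists, because some index at most $\ell$ lies below that child. All the functions under consideration satisfy $f(z_1)<\cdots<f(z_t)$.

If the index of a column lies below the $i$-th child, then exactly $i$ of the instances $z_1,\ldots,z_t$ are at or below that column. The box lets us choose $i$ independently for each of the $s$ columns. This contradicts the choice of $t$ and $s$, and proves the claim.

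Now apply Lemma 6 with $N=n$ and $K=2m+1$, and sum over the orders on $\underline x$:
$$\ln r(\mathcal F,m,n)\le m\ln m+n\ln L+k\ln\big(1+n(2m+1)^L\big).$$
Since $k\le s\,2^{h+t}m^{1+t/h}$ and $m\le n^{1-\gamma}$, the right side is $O(n)$. ■

## Appendix B. Proofs of Theorems 10 and 12

Both proofs pass from the sample to the population by a standard offset symmetrization (see, for example, Liang et al., 2015).

**Lemma 13** *Let $\mathcal H$ be a class of $[0,1]$-valued functions with at most $\Gamma$ distinct restrictions to any $K$ points. If $W,W_1,\ldots,W_K$ are independent and identically distributed, then*
$$\mathbf E\sup_{h\in\mathcal H}\Big(\mathbf Eh(W)-\frac3K\sum_{i=1}^Kh(W_i)\Big)\le\frac{4\ln\Gamma}{K}.$$

**Proof** Write $h_i=h(W_i)$, and let $h'_i$ be the values on an independent copy of the sample. By Jensen's inequality, the left side is at most
$$\mathbf E\sup_h\frac1K\sum_i\big[2(h'_i-h_i)-(h'_i+h_i)\big].$$
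Multiplying the differences by independent uniform signs $\sigma_i$ does not change this expectation. It is therefore at most
$$\frac2K\,\mathbf E\sup_h\sum_i(2\sigma_i-1)h_i.$$
For $u\in[0,1]$ we have $\mathbf Ee^{(2\sigma_i-1)u/2}=e^{-u/2}\cosh u\le1$. Given the sample, the expected maximum of the at most $\Gamma$ sums is thus at most $2\ln\Gamma$. ■

Below, $X_1,\ldots,X_M$ are the training instances, $Z_i=\mathbf I_{\{Y_i=+1\}}$ and $\eta_i=\eta(X_i)$. For vectors, or for functions evaluated on the sample, write $\langle v,w\rangle_M=\frac1M\sum_iv_iw_i$ and $\|v\|_M^2=\langle v,v\rangle_M$.

**Proof of Theorem 10** Put $r=r(\mathcal F,M,M)$. The learner follows the general principle of estimation by pairwise tests (see Birgé, 2006).

*Step 1. The learner.* For $f,g\in\mathcal F$, define
$$W_{ij}(f,g)=\mathbf I_{\{g(X_i)>g(X_j),\ f(X_i)\le f(X_j)\}},\qquad v_i(f,g)=\frac1M\sum_j(W_{ij}-W_{ji}).$$
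Choose $\hat f\in\mathcal F$ to minimize
$$\max_{g\in\mathcal F}\frac{\langle v(f,g),Z\rangle_M}{\|v(f,g)\|_M},$$
with $0/0=0$. Given the instances, there are at most $r^2$ vectors $v(f,g)$.

*Step 2. The label noise.* Let
$$\xi=\max_{f,g}\frac{|\langle v(f,g),Z-\eta\rangle_M|}{\|v(f,g)\|_M}.$$
Conditionally on the instances, Hoeffding's inequality gives $\mathbf P\{\xi^2>u\}\le2r^2e^{-2Mu}$. Integrating,
$$\mathbf E\xi^2\le\frac{1+\ln(2r^2)}{2M}.\tag{3}$$

We have $\langle v(f,g),\eta\rangle_M=M^{-2}\sum_{i,j}W_{ij}(\eta_i-\eta_j)$. This is at most $0$ when $f=f^*$. When $g=f^*$, it equals
$$\hat{\mathcal E}(f)=\frac1{M^2}\sum_{i,j}(\eta_i-\eta_j)_+\,\mathbf I_{\{f(X_i)\le f(X_j)\}}.$$
The learner's objective is therefore at most $\xi$ at $f^*$, and hence also at $\hat f$. Writing $v=v(\hat f,f^*)$, we obtain
$$\hat{\mathcal E}(\hat f)\le2\xi\|v\|_M.\tag{4}$$

*Step 3. The low-noise condition on the sample.* Put $q_0=\lceil2\ln M\rceil+1$. Given $X_i$, the number of indices $j$ with $0<|\eta_j-\eta_i|\le q/(8\kappa M)$ is binomial with mean at most $q/8$. It is at least $q$ with probability at most $(e/8)^q\le e^{-q}$. With probability at least $1-1/M$, this number is therefore less than $q$ for all $i$ and all integers $q\ge q_0$. Assume that this event occurs.

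Call $j$ a *partner* of $i$ if $W_{ij}(\hat f,f^*)+W_{ji}(\hat f,f^*)=1$. Let $Mw_i$ be the number of partners of $i$, so that $|v_i|\le w_i$. Partners are strictly ordered by $f^*$, and so they have different values of $\eta$.

Suppose $Mw_i\ge2q_0$, and take $q=\lfloor Mw_i/2\rfloor\ge Mw_i/3$. At least half the partners of $i$ then satisfy $|\eta_j-\eta_i|>w_i/(24\kappa)$. Thus
$$\frac1M\sum_{j\text{ a partner of }i}|\eta_j-\eta_i|\ge\frac{w_i^2}{48\kappa}.$$
The average of the left side over all $i$ equals $2\hat{\mathcal E}(\hat f)$. Consequently
$$\|v\|_M^2\le96\kappa\,\hat{\mathcal E}(\hat f)+(2q_0/M)^2.$$
Combining this with Eq. (4) gives
$$\hat{\mathcal E}(\hat f)\le384\kappa\xi^2+\frac{4\xi q_0}{M}\le(384\kappa+2)\xi^2+\frac{2q_0^2}{M^2}.$$
On the exceptional event, $\hat{\mathcal E}(\hat f)\le1$. Eq. (3) now yields $\mathbf E\,\hat{\mathcal E}(\hat f)\le C\kappa\ln(2r)/M$.

*Step 4. From the sample to the population.* Let $h_f(x,x')=(\eta(x)-\eta(x'))_+\mathbf I_{\{f(x)\le f(x')\}}$ and $K=\lfloor M/2\rfloor$. These functions have at most $r$ restrictions to any $K$ pairs.

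The statistic $\frac M{M-1}\hat{\mathcal E}(f)$ is the average, over permutations of the sample, of the mean of $h_f$ on $K$ disjoint pairs (Hoeffding, 1963). Convexity of the supremum and Lemma 13 give
$$\mathbf E\sup_{f\in\mathcal F}\big(\mathcal E(f)-6\hat{\mathcal E}(f)\big)\le\frac{4\ln r}{K}.$$
Together with Step 3, this proves the theorem. ■

**Proof of Theorem 12** The claim is trivial if $M<d$. Otherwise put $\epsilon=(d/M)^{1/3}$.

*Step 1. The learner.* Using only the instances, choose an $\epsilon$-net $\mathcal N\subseteq\mathcal G$ for $\|\cdot\|_M$ with $\ln|\mathcal N|\le Cd/\epsilon$. This is possible by Lemma 11. Let $\hat\eta\in\mathcal N$ minimize $\|Z-g\|_M$ over $g\in\mathcal N$. Write $\hat\eta=u\circ\hat f$ with $u$ nondecreasing and $\hat f\in\mathcal F$, and output $\hat f$.

*Step 2. Error on the sample.* Choose $g_0\in\mathcal N$ with $\|g_0-\eta\|_M\le\epsilon$. Put $\tau^2=\ln(M|\mathcal N|)/(2M)$, so that $\tau^2\le C\epsilon^2$. By Hoeffding's inequality, with probability at least $1-1/M$,
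$$\langle Z-\eta,g-g_0\rangle_M\le\tau\|g-g_0\|_M\qquad\text{for all }g\in\mathcal N.$$
On this event, the minimality of $\hat\eta$ gives
$$\|\hat\eta-\eta\|_M^2\le\epsilon^2+2\tau\big(\|\hat\eta-\eta\|_M+\epsilon\big).$$
Hence $\|\hat\eta-\eta\|_M\le\epsilon+2\tau$. The error is at most $1$ otherwise, so $\mathbf E\|\hat\eta-\eta\|_M^2\le C\epsilon^2$.

*Step 3. Error in the population.* For $g,g'\in\mathcal G$,
$$(g-g')^2=2\iint_{0\le s<t\le1}\big(\mathbf I_{\{g>t,\ g'\le s\}}+\mathbf I_{\{g'>t,\ g\le s\}}\big)\,ds\,dt.$$
Each set in this formula is a difference of two cuts. Let $\mu_M$ be the empirical measure of the instances. Then
$$\|\hat\eta-\eta\|_{L_2(\mu)}^2\le3\|\hat\eta-\eta\|_M^2+2\sup_U\big(\mu(U)-3\mu_M(U)\big),$$
where $U$ ranges over differences of two cuts. These have at most $(eM/d)^{2d}$ traces on $M$ points. By Lemma 13, the expected supremum is at most $8d\ln(eM/d)/M\le C\epsilon^2$. Thus $\mathbf E\|\hat\eta-\eta\|_{L_2(\mu)}^2\le C\epsilon^2$.

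*Step 4. From regression to ranking.* Put $\Delta=|\hat\eta-\eta|$. Suppose $\eta(x)>\eta(x')$ and $\hat f(x)\le\hat f(x')$. Then $\hat\eta(x)\le\hat\eta(x')$, so
$$\eta(x)-\eta(x')\le2\max(\Delta(x),\Delta(x')).$$
By symmetry and the second condition of Definition 8,
$$\mathcal E(\hat f)\le\mathbf E\Big\{|\eta(X)-\eta(X')|\,\mathbf I_{\{0<|\eta(X)-\eta(X')|\le2\Delta(X)\}}\Big\}\le4\kappa\|\Delta\|_{L_2(\mu)}^2,$$
where this expectation is over $X,X'$ only. Taking the expectation over the training sample and using Step 3 gives $\mathbf E\,\mathcal E(\hat f)\le C\kappa(d/M)^{2/3}$. ■
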